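# Subexponential certificates for the lower Lipschitz bound of generalized phase retrievable matrix frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability of generalized phase retrieval on $\mathbb C^{n\times r}/U(r)$ is governed by the lower Lipschitz bound $a_0$ of the analysis map $\beta$. Balan and Dock expressed $a_0$ as the minimum of an eigenvalue over a Grassmannian, whose nets have size exponential in $r(n-r)$. We replace this search by one semidefinite program that returns a certified lower bound. For every frame, a program of size $\exp\tilde O(r^{3/2}\sqrt n/\varepsilon^2)$ determines $a_0$ up to $\varepsilon$ times the squared norm of the measurement operator. For $m$ orthonormal measurement matrices, size $\exp\tilde O(nr\sqrt{nr/m}/\varepsilon^2)$ determines $a_0$ up to $\varepsilon$ times the upper Lipschitz bound. Both statements follow from a Positivstellensatz for real quartic forms whose degree can be sublinear in the number of variables. We also give exact formulas for the local lower Lipschitz bounds at every rank.

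## 1. Introduction

Fix integers $n\ge2$ and $1\le r\le n$. We write $\mathrm{Sym}(\mathbb C^n)$ for the Hermitian matrices, with inner product $\langle X,Y\rangle=\Re\operatorname{tr}(X^*Y)$. The cone $S^{k,l}$ consists of those with at most $k$ positive and at most $l$ negative eigenvalues. The Frobenius and operator norms are $\|\cdot\|_2$ and $\|\cdot\|$. By a *frame* we mean any family $\{A_j\}_{j=1}^m\subset\mathrm{Sym}(\mathbb C^n)$ with a nonzero member. Its measurement operator and analysis map are
$$\mathcal A(W)=(\langle A_j,W\rangle)_{j=1}^m,\qquad \beta(x)=\mathcal A(xx^*),\quad x\in\mathbb C^{n\times r}.$$
The frame is *generalized phase retrievable* when $\beta$ is injective on $\mathbb C^{n\times r}/U(r)$. The differences $xx^*-yy^*$ fill out $S^{r,r}$. Hence the squared Lipschitz bounds of $\beta$ for the distance $\|xx^*-yy^*\|_2$ are
$$a_0=\min_{W\in S^{r,r},\ \|W\|_2=1}\|\mathcal A W\|_2^2,\qquad b_0=\max_{W\in S^{r,r},\ \|W\|_2=1}\|\mathcal A W\|_2^2 .$$

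Let $\Pi_z$ be the orthogonal projection onto $\operatorname{Ran}(z)^\perp$. Extending the case $r=1$ treated in [4], the main theorem of Balan and Dock [3, Theorem 4.6] shows that
$$a_0=\min_{\operatorname{rank}z=r}a(z),\qquad a(z)=\min\{\|\mathcal AW\|_2^2:\ \|W\|_2=1,\ \Pi_zW\Pi_z=0\}. \tag{1.1}$$
Here $a(z)$ is an eigenvalue that depends only on $\operatorname{Ran}(z)$. Each evaluation of $a(z)$ bounds $a_0$ from above, whereas a stability guarantee needs a bound from below. The direct way to get one from (1.1) is to exhaust a net of the Grassmannian. Even at a fixed small mesh, this takes $\exp\Theta(r(n-r))$ evaluations. Later work studies stability for compact groups [1] and for super operators [9], and optimal conditioning of positive semidefinite measurements [20]. Our subject is the computation of $a_0$ for a given frame.

The closest results come from polynomial optimization. Convergent hierarchies for spherical and rank constraints appear in [18, 22]. The general degree bounds for sums of squares on the sphere [19, 10, 13] require a level at least linear in the number of variables, so they do not improve on a net. Barak, Kothari and Steurer [6] showed that level $\tilde O(\sqrt n)$ distinguishes a subspace containing a rank one matrix from a subspace far from all such matrices; see [14, 2] for refinements. In our setting this corresponds to distinguishing $a_0=0$ from large $a_0$, and it does not approximate a positive value.

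Jeronimo, Wu and Xu [15] removed that restriction for a bounded Hermitian operator optimized over *complex* product vectors. Their theorem does not directly give a sublinear level for $a_0$, even when $r=1$. The operator representing $\|\mathcal A(xx^*)\|_2^2$ on $x\otimes x$ is $\sum_jA_j\otimes A_j$. For an orthonormal basis of the real symmetric matrices, this operator has norm $(n+1)/2$ although $\|\mathcal A\|=1$.

The contributions of this paper are as follows.

- In Section 2 we develop Gaussian localization for pseudo-expectations. Proposition 2.6 controls the third cumulant in a weighted norm, with only logarithmic dependence on the dimension.
- In Section 3, Theorem 3.4 gives an effective Positivstellensatz for real quartic forms on $p\times s$ matrices. When the defining operator has norm at most one, the level is $O(\varepsilon^{-2}s^{3/2}\sqrt p\log p)$, while the number of variables is $ps$.
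- In Section 4, Theorem 4.3 gives semidefinite lower bounds $a^{(N)}$ such that, for every frame,
$$0\le a_0-a^{(N)}\le C\,b_0\left(\frac{nr\log n}{N}\right)^{1/2}\min\left\{1,\frac{nr}{m_*}\right\}^{1/4},\qquad m_*=\frac{\sum_j\|A_j\|_2^2}{\|\mathcal A\|^2}.$$
At fixed accuracy the program has size $\exp(o(nr))$ as soon as $m_*/(nr\log^2n)\to\infty$. To our knowledge this is the first subexponential worst-case approximation of $a_0$ to arbitrary fixed accuracy, for any $r$. Proposition 4.5 also replaces the local inequalities of [3, Theorem 4.6(ii)] by identities.

In quantum tomography the $A_j$ are observables, and $a_0^{-1/2}$ measures the amplification of noise for states of rank at most $r$. Any $m$ distinct Pauli observables have $m_*=m$. The theorem therefore applies to the particular set that an experiment uses, with no assumption that it was drawn at random. A variant covers mutually unbiased bases.

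Throughout, $C$ denotes an absolute constant that may change between occurrences, and $\tilde O$ hides powers of $\log n$. Sums of squares are always sums of squares of real polynomials. Complex variables are split into real and imaginary parts.

## 2. Pseudo-expectations and Gaussian localization

In Sections 2 and 3 we assume $p\ge2$ and $1\le s\le p$. The variable $v$ is a real $p\times s$ matrix, also regarded as a vector in $\mathbb R^d$ with $d=ps$.

**Definition 2.1.** A *pseudo-expectation of level $N$* is a linear functional $L$ on polynomials in $v$ of degree at most $2N$ such that
$$L1=1,\qquad L(h^2)\ge0\ \ (\deg h\le N),\qquad L\big((1-\|v\|_2^2)h\big)=0\ \ (\deg h\le 2N-2).$$

We need the following standard form of duality.

**Proposition 2.2.** *Let $N\ge2$ and let $h$ be a quartic form. If $Lh\ge0$ for every pseudo-expectation of level $N$, then $\|v\|_2^{2N-4}h$ is a sum of squares.*

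*Proof.* See A.1.

We will tilt $L$ by a truncation of $e^{\langle\theta,v\rangle}$ and compare the result with a Gaussian. Reweighting and Gaussian rounding are used in [5, 6], and our random tilt is a polynomial version of Eldan's stochastic localization [11, 12]. Fix a pseudo-expectation $L$ of level $N$, where
$$N\ge N_0,\qquad p\le N^2, \tag{2.1}$$
and $N_0$ is a sufficiently large absolute constant.

**Definition 2.3.** Let $D$ be the even member of $\{N-1,N\}$, and put
$$q(u)=\sum_{k=0}^D\frac{u^k}{k!},\qquad \psi(u)=\frac{u^D+D^2u^{D-2}}{D!}.$$
For $\theta\in\mathbb R^d$ define
$$Z(\theta)=Lq(\langle\theta,v\rangle),\qquad L_\theta h=\frac{L(q(\langle\theta,v\rangle)h)}{Z(\theta)},\qquad \eta(\theta)=\frac{L\psi(\langle\theta,v\rangle)}{Z(\theta)}.$$
For $t\in[D/24,D/12]$, let $\mathbb E_t$ be expectation over $\theta$ with density proportional to $Z(\theta)e^{-\|\theta\|_2^2/(2t)}$. With $\mu=L_\theta v$ and $\xi=v-\mu$, the higher cumulants of $L_\theta$ are
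$$\Sigma=L_\theta\xi^{\otimes2},\qquad \kappa_3=L_\theta\xi^{\otimes3},$$
$$(\kappa_4)_{ijkl}=L_\theta(\xi_i\xi_j\xi_k\xi_l)-\Sigma_{ij}\Sigma_{kl}-\Sigma_{ik}\Sigma_{jl}-\Sigma_{il}\Sigma_{jk}.$$

Derivatives are taken in $\theta$, and $\mathcal G=\frac12\Delta+\nabla\log Z\cdot\nabla$. We write $X\simeq Y$ when $\|X-Y\|_2\le N^C\eta$ for all $\theta$.

**Proposition 2.4.** *Assume (2.1). Then:*

(i) *$Z$ is bounded below by a positive number, and $L_\theta$ restricts to a pseudo-expectation of level $6$. In particular $\Sigma\succeq0$ and $\operatorname{tr}\Sigma+\|\mu\|_2^2=1$. Moreover $\mathbb E_tL_\theta h=Lh$ whenever $\deg h\le4$.*

(ii) *$0\le\eta\le N^4$ and $\mathbb E_t\eta\le C2^{-N}$.*

(iii) *We have*
$$\nabla^2\log Z\simeq\Sigma,\quad \Delta Z/Z\simeq1,\quad \nabla\Sigma\simeq\kappa_3,\quad \nabla\kappa_3\simeq\kappa_4,\quad \mathcal G\Sigma\simeq-\Sigma^2 .$$

*Proof.* See A.2.

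**Definition 2.5.** Let $\Omega=\Sigma+I_d/d$ have eigenvalues $\omega_i$ and orthonormal eigenvectors $\phi_i$. Set
$$\mathcal I=\sum_{i,j,k}\frac{\kappa_3(\phi_i,\phi_j,\phi_k)^2}{\operatorname{med}(\omega_i,\omega_j,\omega_k)},\qquad g=\sqrt t\,\big(\theta/t-\nabla\log Z\big),$$
where $\operatorname{med}$ is the median. For a linear matrix-valued map $R(u)=\sum_lu_lB_l$, set
$$\sigma(R)^2=\max\Big\{\Big\|\sum_lB_lB_l^T\Big\|,\ \Big\|\sum_lB_l^TB_l\Big\|\Big\}.$$

Note that $\operatorname{tr}\Omega\le2$ and that $\mathcal I$ does not depend on the choice of eigenvectors.

**Proposition 2.6.** *Assume (2.1). Then:*

(i) *For some $t\in[D/24,D/12]$,*
$$\mathbb E_t\big(\mathcal I+\|\Sigma\|_2^2\big)\le \frac{C\log p}{N}.$$

(ii) *If $h(\theta)$ is smooth and $h,\nabla h$ grow at most polynomially, then $\mathbb E_t(g_lh)=\sqrt t\,\mathbb E_t\partial_lh$.*

(iii) *If the values of $R$ have at most $2p^2$ rows and columns in total, then $\mathbb E_t\|R(g)\|^2\le C\sigma(R)^2\log p$.*

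*Proof.* See A.3.

Part (i) uses von Neumann entropy as a potential, in the spirit of [8]. Part (iii) is a noncommutative Khintchine inequality for the non-Gaussian vector $g$. Its proof adapts the Gaussian integration by parts argument in [21].

## 3. Positivity of quartic forms on tall matrices

Fix an $s\times s$ diagonal matrix $J$ with diagonal entries $\pm1$. Let $e_1,\dots,e_p$ be the standard basis of $\mathbb R^p$.

**Definition 3.1.** Let $\Gamma\ge1$. A self-adjoint operator $K$ on $\mathbb R^{p\times p}$ is *$\Gamma$-admissible* if its values are symmetric matrices and, for all $X,Y$ of rank at most $s$,
$$|\langle X,KY\rangle|\le\|X\|_2\|Y\|_2,\qquad \|KY\|_2\le\Gamma\|Y\|_2. \tag{3.1}$$
We associate with $K$ the four-linear form $F(v_1,v_2,v_3,v_4)=\langle v_1Jv_2^T,K(v_3Jv_4^T)\rangle$.

Rearranging the four indices of $K$ can increase its operator norm by a factor of order $p$. The next proposition splits $K$ into two parts, each of which has a useful rearrangement of norm at most $\Gamma\sqrt p$. The splitting was suggested by the operator form of weak monotonicity of quantum entropy [17], but its proof is elementary.

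**Proposition 3.2.** *Every $\Gamma$-admissible $K$ can be written as $K'+K''$ so that the maps*
$$R'(u)=\big[K'(ue_1^T)\,|\cdots|\,K'(ue_p^T)\big],\qquad R''(u)=\big[K''(ue_1^T)^T\,|\cdots|\,K''(ue_p^T)^T\big]$$
*from $\mathbb R^p$ to $\mathbb R^{p\times p^2}$ satisfy $\sigma(R'),\sigma(R'')\le\Gamma\sqrt p$.*

*Proof.* See B.1.

**Proposition 3.3.** *Assume (2.1) and let $K$ be $\Gamma$-admissible. For $w\in\mathbb R^{p\times s}$ put*
$$\mathcal E(w)=\sum_{i,j,k}\operatorname{med}(\omega_i,\omega_j,\omega_k)\,F(w,\phi_i,\phi_j,\phi_k)^2 .$$
*Then:*

(i) $\mathbb E_t\mathcal E(\mu)\le4\Gamma\sqrt{ps}\;L\|v^Tv\|_2^2$.

(ii) $\mathbb E_t\mathcal E(g)\le C\Gamma^2ps\log p$.

*Proof.* See B.2.

These estimates yield the Positivstellensatz.

**Theorem 3.4.** *Let $K$ be $\Gamma$-admissible, let $0\le c\le1$, and suppose that*
$$f(v)=\langle vJv^T,K(vJv^T)\rangle+c\,\big(\operatorname{tr}(vJv^T)\big)^2$$
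*is nonnegative on $\mathbb R^{p\times s}$. If $0<\varepsilon\le1$ and $N\ge C\varepsilon^{-2}\,\Gamma s^{3/2}\sqrt p\,\log p$, then*
$$\|v\|_2^{2N-4}\big(f(v)+\varepsilon\|v^Tv\|_2^2\big)$$
*is a sum of squares.*

*Proof.* See B.3.

**Remark 3.5.** Take $s=1$ and any self-adjoint $K$ on the real symmetric matrices. Subtracting the minimum and rescaling shows that level $O(\varepsilon^{-2}\sqrt p\log p)$ approximates $\min_{\|v\|_2=1}\langle vv^T,K(vv^T)\rangle$ within $\varepsilon\|K\|$. This is a counterpart over the reals of the optimization result in [15].

## 4. Certification of Lipschitz bounds

**Definition 4.1.** For $x,y\in\mathbb C^{n\times r}$ write $W=xx^*-yy^*$. For $N\ge2$, let $a^{(N)}$ be the supremum of the real numbers $a$ such that, for some $\lambda\in\mathbb R$,
$$\big(\|x\|_2^2+\|y\|_2^2\big)^{N-2}\Big(\|\mathcal AW\|_2^2-a\|W\|_2^2+\lambda\|x^*y\|_2^2\Big) \tag{4.1}$$
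is a sum of squares.

This is a semidefinite program whose matrix has order $\binom{4nr+N-1}{N}\le(4nr)^N$. We call this order its *size*. A certificate is one Gram matrix of (4.1) whose least eigenvalue is nonnegative. The level needed depends on the following parameter.

**Definition 4.2.** Let $M=\mathcal A^*\mathcal A$. Define $\chi$ to be the least number $\chi\ge1$ for which there is $c\in[0,b_0/r]$ with
$$\|MW-c(\operatorname{tr}W)I\|_2\le\chi\, b_0\|W\|_2\qquad\text{for all }W\in S^{r,r}.$$
The *stable rank* of the frame is $m_*=\sum_j\|A_j\|_2^2/\|\mathcal A\|^2$. We call the frame *balanced* if $\sum_j(\operatorname{tr}A_j)A_j\in\mathbb RI$ and some $A_j$ is not scalar. In that case $m_*^\circ$ denotes the stable rank of the traceless parts $A_j-(\operatorname{tr}A_j)I/n$.

Our main result is the following.

**Theorem 4.3.** *Let $\{A_j\}_{j=1}^m$ be any frame, and let $0<\varepsilon\le1$. Then:*

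(i) *For every $N\ge2$,*
$$a^{(N)}\le a_0\le a^{(N)}+C\,b_0\left(\frac{\chi\,r^{3/2}\sqrt n\,\log n}{N}\right)^{1/2}.$$

(ii) *The parameter $\chi$ satisfies*
$$\chi\le\sqrt{\frac nr},\qquad \chi\le\frac{\|\mathcal A\|}{\sqrt{b_0}}\le\frac n{\sqrt{m_*}}.$$
*For a balanced frame we also have $\chi\le n/\sqrt{m_*^\circ}$.*

(iii) *If $N\ge C\varepsilon^{-2}r^{3/2}\sqrt n\log n$, then $a_0-a^{(N)}\le\varepsilon\|\mathcal A\|^2$.*

(iv) *If $N\ge C\varepsilon^{-2}\,nr\log n\cdot\min\{1,\sqrt{nr/m_*}\}$, then $a_0-a^{(N)}\le\varepsilon b_0$. For a balanced frame, $m_*$ may be replaced by $m_*^\circ$.*

(v) *The frame is generalized phase retrievable if and only if $a^{(N)}>0$ for some $N$. In that case $a^{(N)}\ge(1-\varepsilon)a_0$ whenever*
$$N\ge C\varepsilon^{-2}(b_0/a_0)^2\chi\, r^{3/2}\sqrt n\log n.$$

*Proof.* See C.1.

An orthonormal family has $m_*=m$. The rank one projections from $k$ mutually unbiased bases form a balanced frame with $m_*^\circ=k(n-1)$. In either case, if $m$ is proportional to $n^2$, then accuracy $\varepsilon b_0$ is reached at size $\exp O(\varepsilon^{-2}r^{3/2}\sqrt n\log^2n)$.

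**Remark 4.4.** The case $r=1$ already contains the Best Separable State problem for projections. Given a nonzero subspace $\mathcal V\subset\mathbb C^{k\times k}$, take $n=2k$ and an orthonormal frame with
$$\ker\mathcal A=\left\{\begin{pmatrix}0&X\\X^*&0\end{pmatrix}:X\in\mathcal V\right\}.$$
Then $m\ge n^2/2$, and $a_0$ is the squared sine of the angle between $\ker\mathcal A$ and $S^{1,1}$. The eigenvalues of the displayed matrix are the singular values of $X$ and their negatives. Hence
$$a_0=1-\max_{0\ne X\in\mathcal V}\|X\|^2/\|X\|_2^2.$$
Lowering the power of $n$ in (iii) would therefore also improve the power obtained for that problem in [6, 15].

We finish with the local bounds. Following [3], let $a_1(z)$ and $a_2(z)$ be lower limits of $\|\mathcal A(X-Y)\|_2^2/\|X-Y\|_2^2$ over distinct $X,Y\in S^{r,0}$. For $a_1(z)$ we fix $Y=zz^*$ and let $X\to zz^*$. For $a_2(z)$ both matrices tend to $zz^*$. Theorem 4.6(ii) of [3] gives $a_0\le a_2(z)\le a_1(z)\le a(z)$. The exact values follow from the local geometry of $S^{r,0}$, whose tangent cones are well known (see for example [16]).

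**Proposition 4.5.** *Let $z\in\mathbb C^{n\times r}$ have rank $k>0$. Then:*

(i) $a_1(z)=\min\{\|\mathcal AW\|_2^2:\|W\|_2=1,\ \Pi_zW\Pi_z\in S^{r-k,0}\}$.

(ii) $a_2(z)=\min\{a(z'):\operatorname{rank}z'=r,\ \operatorname{Ran}(z')\supset\operatorname{Ran}(z)\}$.

*In particular, $a_1(z)=a_2(z)=a(z)$ when $k=r$.*

*Proof.* See C.2.

## 5. Conclusion

The minimization over a Grassmannian in the Balan–Dock formula can be replaced by one semidefinite program with an explicit error bound (Theorem 4.3). At accuracy $\varepsilon b_0$, the exponent $nr$ is divided by the square root of the oversampling ratio $m_*/(nr)$, up to logarithms. The proof shows that a localized pseudo-expectation has nearly Gaussian fourth moments when tested against an admissible form.

The error bound is additive, and it gives a useful relative error only when $b_0/a_0$ is controlled. When $m=O(nr)$, part (iv) gives no saving over a net. We do not know whether the factors $r^{3/2}$, $\sqrt n$ and $\varepsilon^{-2}$ are optimal.

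## Appendix A. Proofs for Section 2

### A.1. Proof of Proposition 2.2

The sums of squares form a closed convex cone among forms of degree $2N$. If the conclusion fails, some linear functional $L_0$ is nonnegative on this cone and negative at $\|v\|_2^{2N-4}h$.

We have $L_0\|v\|_2^{2N}>0$. Otherwise the positive semidefinite matrix $(L_0v^{\alpha+\alpha'})_{|\alpha|=|\alpha'|=N}$ would have zero diagonal, forcing $L_0=0$. Normalize so that $L_0\|v\|_2^{2N}=1$.

Let $L$ vanish on forms of odd degree, and set $Lw=L_0(\|v\|_2^{2N-2k}w)$ for forms $w$ of degree $2k$. Then $L$ respects the sphere relation. If $w=w_0+w_1$ is the splitting of a polynomial of degree at most $N$ into even and odd parts, then $Lw^2=Lw_0^2+Lw_1^2$. Both terms are nonnegative, as one sees by homogenizing $w_0$ and $w_1$ with powers of $\|v\|_2^2$. So $L$ is a pseudo-expectation with $Lh<0$, a contradiction. ∎

### A.2. Proof of Proposition 2.4

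Since $D$ is even, Taylor's formula gives, for $y\ge0$,
$$q(-y)=e^{-y}+\frac1{D!}\int_0^y(y-\tau)^De^{-\tau}\,d\tau .$$
Consequently $q(u)\ge e^{-1}$ for $|u|\le1$, and $q(u)\ge u^D/(e(D+1)D!)$ for $|u|\ge1$. For negative $u$ the second bound follows by integrating over $[0,1]$ only. Also $q-q'=u^D/D!$ and $q-q''=(u^D+Du^{D-1})/D!$. For large $D$ we therefore have
$$\min q>0,\qquad 0\le\psi\le D^4q,\qquad |q-q'|\le2\psi,\qquad |q-q''|\le2\psi. \tag{A.1}$$

A nonnegative univariate polynomial is a sum of squares. Hence $Z\ge\min q$ and $0\le\eta\le D^4$. Since $D+12\le2N$, the functional $L_\theta$ restricts to a pseudo-expectation of level $6$.

Let $\gamma_t$ be the density of $\mathcal N(0,tI_d)$ and let $\zeta$ be a standard normal variable. If $w$ is a univariate polynomial of degree at most $D$, then $\int w(\langle\theta,v\rangle)\gamma_t\,d\theta$ is a polynomial in $\|v\|_2^2$. Thus, for $\deg h\le4$,
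$$\int L\big(w(\langle\theta,v\rangle)h\big)\gamma_t\,d\theta=Lh\cdot\mathbb Ew(\sqrt t\zeta).$$
Taking $w=q$ completes the proof of (i). Taking $w=\psi$ and using $\mathbb Eq(\sqrt t\zeta)\ge1$ gives
$$\mathbb E_t\eta\le\frac{(t/2)^{D/2}}{(D/2)!}\Big(1+\frac{D^2}{t(D-1)}\Big)\le49\Big(\frac{et}D\Big)^{D/2}\le49\cdot2^{-D}.$$
This proves (ii).

For (iii), let $|\alpha|\le6$. Modulo the sphere relation,
$$1\pm v^\alpha=\tfrac12(1\pm v^\alpha)^2+\tfrac12\big(\|v\|_2^{2|\alpha|}-v^{2\alpha}\big)$$
is a sum of squares. With $u=\langle\theta,v\rangle$, it follows that $|L(w(u)v^\alpha)|\le Lw(u)$ for every nonnegative $w$ of degree at most $D$. In particular $|L_\theta v^\alpha|\le1$. Applying the same bound to $2\psi\pm(q-q')$ and to $2\psi\pm(q-q'')$ gives, for $|\alpha|\le4$,
$$\Big|\frac{\partial_k(ZL_\theta v^\alpha)}Z-L_\theta(v_kv^\alpha)\Big|\le2\eta,\qquad \Big|\frac{\partial_k\partial_l(ZL_\theta v^\alpha)}Z-L_\theta(v_kv_lv^\alpha)\Big|\le2\eta. \tag{A.2}$$

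The moments are bounded, and $d,\eta\le N^4$. The relation $\simeq$ is therefore preserved by the products and coordinate sums below.

Taking $\alpha=0$ in (A.2) gives $\nabla\log Z\simeq\mu$, $\nabla^2\log Z\simeq\Sigma$ and $\Delta Z/Z\simeq1$. The quotient rule gives $\partial_lL_\theta v^\alpha\simeq L_\theta(\xi_lv^\alpha)$. Hence $\nabla\mu\simeq\Sigma$, and differentiating the central moments gives $\nabla\Sigma\simeq\kappa_3$ and $\nabla\kappa_3\simeq\kappa_4$.

Finally, (A.2) and the sphere relation give
$$\mathcal G(L_\theta v^\alpha)=\frac{\Delta(ZL_\theta v^\alpha)-(L_\theta v^\alpha)\Delta Z}{2Z}\simeq0.$$
Since $\Sigma_{ij}=L_\theta(v_iv_j)-\mu_i\mu_j$, we conclude that $\mathcal G\Sigma_{ij}\simeq-\nabla\mu_i\cdot\nabla\mu_j\simeq-(\Sigma^2)_{ij}$. ∎

### A.3. Proof of Proposition 2.6

The moments of $L_\theta$ and the entries of $g$ are rational functions whose denominators are bounded away from zero. They and their derivatives grow at most polynomially, which justifies the integrations by parts below.

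(i) Put $H=\operatorname{tr}(\Omega\log\Omega-3\Omega)$. The eigenvalues of $\Omega$ lie in $[1/d,2]$ and have sum at most $2$. So $H$ is smooth and $|H|\le C\log p$. The chain rule and the Daleckii–Krein formula [7, Chapter V] give
$$\mathcal GH=\operatorname{tr}\big((\log\Omega-2I)\mathcal G\Sigma\big)+\frac12\sum_{i,j,l}\frac{\log\omega_i-\log\omega_j}{\omega_i-\omega_j}\langle\phi_i,(\partial_l\Sigma)\phi_j\rangle^2 ,$$
where the quotient means $1/\omega_i$ if $\omega_i=\omega_j$.

This quotient lies between $1/\max(\omega_i,\omega_j)$ and $d$. Also $\log\Omega-2I\preceq-I$. The median of three numbers is the least of their three pairwise maxima, so the symmetry of $\kappa_3$ gives
$$\mathcal I\le3\sum_{i,j,k}\frac{\kappa_3(\phi_i,\phi_j,\phi_k)^2}{\max(\omega_i,\omega_j)}.$$
By Proposition 2.4(iii),
$$\mathcal GH\ge\|\Sigma\|_2^2+\tfrac16\mathcal I-N^C\eta.$$

On the other hand, the heat equation $\partial_t\gamma_t=\frac12\Delta\gamma_t$ gives
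$$\frac{d}{dt}\mathbb E_tH=\mathbb E_t\mathcal GH+\tfrac12\operatorname{Cov}_t(H,\Delta Z/Z).$$
The covariance is at most $N^C2^{-N}$ in absolute value, by Proposition 2.4. Integrating in $t$, we obtain
$$\int_{D/24}^{D/12}\mathbb E_t\big(\|\Sigma\|_2^2+\tfrac16\mathcal I\big)\,dt\le C\log p.$$
This proves (i).

(ii) The logarithmic gradient of the density defining $\mathbb E_t$ is $-g/\sqrt t$. The claim is integration by parts.

(iii) Replace each $B_l$ by $\left(\begin{smallmatrix}0&B_l\\B_l^T&0\end{smallmatrix}\right)$. We may then assume that the $B_l$ are symmetric of order at most $2p^2$. Put $k=\lceil\log(2p^2)\rceil$ and $\Psi(u)=\operatorname{tr}R(u)^{2k}$. This function is convex and homogeneous of degree $2k$. Its Laplacian in $u$ satisfies
$$\Delta\Psi=2k\sum_l\sum_{h=0}^{2k-2}\operatorname{tr}(B_lR^hB_lR^{2k-2-h})\le4k^2\sigma(R)^2\operatorname{tr}R^{2k-2}\le4ek^2\sigma(R)^2\Psi^{1-1/k}.$$
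The first inequality follows by diagonalizing $R(u)$ and applying the weighted arithmetic-geometric mean inequality. The second is Hölder's inequality.

Since $\Sigma\succeq0$, Proposition 2.4(iii) gives
$$\sqrt t\,\nabla g=I-t\nabla^2\log Z\preceq(1+N^C\eta)I.$$
Euler's identity, part (ii) and convexity now yield
$$2k\,\mathbb E_t\Psi(g)=\mathbb E_t\big\langle(\nabla^2\Psi)(g),\sqrt t\,\nabla g\big\rangle\le\mathbb E_t\big[(1+N^C\eta)(\Delta\Psi)(g)\big].$$
By Hölder's inequality,
$$\mathbb E_t\|R(g)\|^2\le(\mathbb E_t\Psi(g))^{1/k}\le2ek\,\sigma(R)^2\,\big(1+N^C(\mathbb E_t\eta^k)^{1/k}\big).$$
Proposition 2.4(ii) gives $(\mathbb E_t\eta^k)^{1/k}\le CN^42^{-N/k}$, and $k\le C\log N$ by (2.1). The last factor is therefore at most $2$ when $N_0$ is large. ∎

## Appendix B. Proofs for Section 3

### B.1. Proof of Proposition 3.2

A singular value decomposition of the rearranged coefficient array of $K$ gives
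$$KX=\sum_\nu\lambda_\nu P_\nu XQ_\nu^T,$$
where $\lambda_\nu>0$ and each of $\{P_\nu\}$, $\{Q_\nu\}$ is orthonormal in $\mathbb R^{p\times p}$. Self-adjointness also gives $KX=\sum_\nu\lambda_\nu P_\nu^TXQ_\nu$.

Put $\Lambda=\Gamma\sqrt p$. For a unit vector $u$, orthonormality of the $Q_\nu$ and (3.1) give
$$\sum_\nu\lambda_\nu^2\|P_\nu^Tu\|_2^2=\sum_{l=1}^p\|K(ue_l^T)\|_2^2\le\Lambda^2.$$
The same computation applies to $K(e_lu^T)$. Thus
$$\sum_\nu\lambda_\nu^2P_\nu P_\nu^T\preceq\Lambda^2I,\qquad \sum_\nu\lambda_\nu^2Q_\nu Q_\nu^T\preceq\Lambda^2I. \tag{B.1}$$

Let $K'$ consist of the terms $\lambda_\nu P_\nu XQ_\nu^T$ with $\lambda_\nu\le\Lambda$, and let $K''$ consist of the others. Write $\sum'$ and $\sum''$ for the corresponding sums.

We have $R'(u)=\sum'\lambda_\nu(P_\nu u)\operatorname{vec}(Q_\nu)^T$, where $\operatorname{vec}$ stacks columns. With $B_l=R'(e_l)$,
$$\sum_lB_lB_l^T={\sum}'\lambda_\nu^2P_\nu P_\nu^T,\qquad \sum_lB_l^TB_l={\sum}'\lambda_\nu^2\operatorname{vec}(Q_\nu)\operatorname{vec}(Q_\nu)^T.$$
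The first matrix has norm at most $\Lambda^2$ by (B.1). So does the second, because its nonzero eigenvalues are the numbers $\lambda_\nu^2\le\Lambda^2$.

Next, $R''(u)=\sum''\lambda_\nu Q_\nu\otimes(P_\nu u)^T$. With $B_l=R''(e_l)$, we get
$$\sum_lB_lB_l^T={\sum}''\lambda_\nu^2Q_\nu Q_\nu^T\preceq\Lambda^2I.$$
Stacking the $B_l$ vertically and permuting rows produces the matrix $\sum''(\lambda_\nu Q_\nu\otimes I)(I\otimes P_\nu^T)$. Viewing it as a block row times a block column, we obtain
$$\Big\|\sum_lB_l^TB_l\Big\|\le\Big\|{\sum}''\lambda_\nu^2Q_\nu Q_\nu^T\Big\|\,\Big\|{\sum}''P_\nu P_\nu^T\Big\|\le\Lambda^2.$$
Here the last factor is at most $1$ by (B.1), since $\lambda_\nu>\Lambda$ in this sum. ∎

### B.2. Proof of Proposition 3.3

We may assume $\Gamma\le\sqrt{p/s}$. Indeed, if $\operatorname{rank}Y\le s$, the first condition in (3.1) bounds the Euclidean norm of the $s$ largest singular values of $KY$ by $\|Y\|_2$. Hence $\|KY\|_2\le\sqrt{p/s}\,\|Y\|_2$.

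Regard the $\phi_i$ as $p\times s$ matrices. They form an orthonormal basis, so $\sum_i\phi_i\phi_i^T=sI_p$ and $\sum_i\phi_i^T\phi_i=pI_s$. For every $Y\in\mathbb R^{p\times p}$,
$$\sum_k\langle Y,wJ\phi_k^T\rangle^2=\|Y^Tw\|_2^2,\qquad \sum_{j,k}\langle Y,\phi_jJ\phi_k^T\rangle^2=s\|Y\|_2^2. \tag{B.2}$$
Put $Y_{jk}=K(\phi_jJ\phi_k^T)$ and
$$G=\sum_i\omega_i\phi_i^T\phi_i=L_\theta(v^Tv)-\mu^T\mu+I_s/s.$$
Since $\operatorname{med}(\omega_i,\omega_j,\omega_k)\le\omega_i+\min(\omega_j,\omega_k)$, the identities (B.2) give $\mathcal E\le\mathcal E_1+\mathcal E_2$, where
$$\mathcal E_1(w)=s\sum_i\omega_i\|K(wJ\phi_i^T)\|_2^2\le s\Gamma^2\langle Jw^TwJ,G\rangle, \tag{B.3}$$
$$\mathcal E_2(w)=\sum_{j,k}\min(\omega_j,\omega_k)\|Y_{jk}w\|_2^2 .$$

(i) Let $\rho^2=L_\theta\|v^Tv\|_2^2$. Positivity on squares and $\operatorname{tr}L_\theta(v^Tv)=1$ give
$$\rho\ge\|L_\theta(v^Tv)\|_2\ge s^{-1/2}. \tag{B.4}$$
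Because $0\preceq\mu^T\mu\preceq L_\theta(v^Tv)$, we have $\|\mu^T\mu\|_2\le\rho$ and $\|G\|_2\le2\rho$. By (B.3),
$$\mathcal E_1(\mu)\le2s\Gamma^2\rho^2\le2\Gamma\sqrt{ps}\,\rho^2.$$

To estimate $\mathcal E_2(\mu)$, write $\mu\mu^T=\sum_{b=1}^s\tau_bu_bu_b^T$ with orthonormal $u_b$ and $\tau_b\ge0$. Then $\sum_b\tau_b^2\le\rho^2$. For each $b$, (B.2) gives
$$\sum_{j,k}\|Y_{jk}u_b\|_2^2=s\sum_{l=1}^p\|K(u_be_l^T)\|_2^2\le ps\Gamma^2. \tag{B.5}$$

Let $P=\sum_bu_bu_b^T$. The matrix $Y_{jk}P$ has rank at most $s$, and $\|Y_{jk}P\|_2^2=\langle Y_{jk}P,Y_{jk}\rangle$. Thus (3.1) gives $\|Y_{jk}P\|_2\le\|\phi_jJ\phi_k^T\|_2$. The numbers $h_b=\sum_{j,k}\omega_j\omega_k\|Y_{jk}u_b\|_2^2$ therefore satisfy
$$\sum_bh_b\le\sum_{j,k}\omega_j\omega_k\|\phi_jJ\phi_k^T\|_2^2=\langle JGJ,G\rangle\le4\rho^2 .$$

Now use $\min(\omega_j,\omega_k)\le\sqrt{\omega_j\omega_k}$. Apply Cauchy–Schwarz first in $(j,k)$, together with (B.5), and then in $b$:
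$$\mathcal E_2(\mu)\le\Gamma\sqrt{ps}\sum_b\tau_b\sqrt{h_b}\le2\Gamma\sqrt{ps}\,\rho^2.$$
Since $\mathbb E_t\rho^2=L\|v^Tv\|_2^2$, part (i) follows.

(ii) Regard $g$ as a $p\times s$ matrix with columns $g^{(b)}$. By (B.3) and $\operatorname{tr}G\le2$, we have $\mathcal E_1(g)\le2s\Gamma^2\|g\|^2$. Proposition 2.6(iii), applied to the matrix units, gives $\mathbb E_t\|g\|^2\le Cp\log p$.

For the other term, self-adjointness of $K$ gives
$$\mathcal E_2(g)=\sum_{b=1}^s\sum_{l=1}^p\sum_{j,k}\min(\omega_j,\omega_k)\big\langle K(g^{(b)}e_l^T),\phi_jJ\phi_k^T\big\rangle^2 .$$
Insert the splitting from Proposition 3.2. Bound the minimum by $\omega_j$ in the $K'$ term and by $\omega_k$ in the $K''$ term. By (B.2) and its transpose,
$$\begin{aligned}\mathcal E_2(g)&\le2\sum_b\sum_j\omega_j\Big(\|R'(g^{(b)})^T\phi_j\|_2^2+\|R''(g^{(b)})^T\phi_j\|_2^2\Big)\\&\le4\sum_b\Big(\|R'(g^{(b)})\|^2+\|R''(g^{(b)})\|^2\Big).\end{aligned}$$
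The maps $R'$ and $R''$ do not depend on $\theta$. Propositions 2.6(iii) and 3.2 therefore bound the expectation by $Cs\Gamma^2p\log p$. ∎

### B.3. Proof of Theorem 3.4

If the constant in the hypothesis is large, then (2.1) holds. Let $L$ be any pseudo-expectation of level $N$, and choose $t$ as in Proposition 2.6(i). Put
$$\vartheta=L\|v^Tv\|_2^2,\qquad \delta=\frac{\Gamma s^{3/2}\sqrt p\,\log p}{N}\le1.$$
By (B.4), $\vartheta\ge1/s$. By Proposition 2.2, it suffices to prove $Lf\ge-C\sqrt\delta\,\vartheta$.

For each $\theta$, let $X$ be a Gaussian vector with mean $\mu$ and covariance $\Sigma$. It exists because $\Sigma\succeq0$, and $\mathbb Ef(X)\ge0$ because $f$ is nonnegative.

The form $F$ is symmetric within each pair of arguments and under exchange of the two pairs. Expanding about $\mu$ therefore gives
$$L_\theta F(v,v,v,v)-\mathbb EF(X,X,X,X)=4\langle F(\mu,\cdot,\cdot,\cdot),\kappa_3\rangle+\langle F,\kappa_4\rangle.$$

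For the trace term, write $h(v)=\operatorname{tr}(vJv^T)=\langle v,\hat Jv\rangle$, where $\hat J$ is symmetric and orthogonal on $\mathbb R^d$. We have $L_\theta h^2\ge(L_\theta h)^2=(\mathbb Eh(X))^2$. Moreover
$$\operatorname{Var}h(X)=4\langle\hat J\mu,\Sigma\hat J\mu\rangle+2\operatorname{tr}\big((\hat J\Sigma)^2\big)\le6\|\Sigma\|_2.$$
Since $0\le c\le1$, these facts imply
$$L_\theta f\ge4\langle F(\mu,\cdot,\cdot,\cdot),\kappa_3\rangle+\langle F,\kappa_4\rangle-6\|\Sigma\|_2. \tag{B.6}$$

We remove the fourth cumulant by integration by parts. The coefficients of $F$ are at most $1$ in absolute value. Propositions 2.4 and 2.6(ii) thus give
$$\Big|\mathbb E_t\langle F,\kappa_4\rangle-t^{-1/2}\,\mathbb E_t\langle F(g,\cdot,\cdot,\cdot),\kappa_3\rangle\Big|\le N^C2^{-N}.$$
For every $w$, Cauchy–Schwarz in the eigenbasis of $\Omega$ gives
$$|\langle F(w,\cdot,\cdot,\cdot),\kappa_3\rangle|\le\sqrt{\mathcal I\,\mathcal E(w)}.$$

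Average (B.6) over $\theta$ and apply Cauchy–Schwarz once more. By Propositions 2.6(i) and 3.3,
$$\begin{aligned}-Lf&\le(\mathbb E_t\mathcal I)^{1/2}\Big(4(\mathbb E_t\mathcal E(\mu))^{1/2}+t^{-1/2}(\mathbb E_t\mathcal E(g))^{1/2}\Big)+6\,\mathbb E_t\|\Sigma\|_2+N^C2^{-N}\\&\le C\left(\sqrt{\frac{\delta\vartheta}s}+\frac\delta s+\sqrt{\frac{\log p}N}\right).\end{aligned}$$
Since $\Gamma s^{3/2}\sqrt p\ge s^2$, the last square root is at most $\sqrt\delta/s$. Using $1/s\le\vartheta$ and $\delta\le1$, we obtain $-Lf\le C\sqrt\delta\,\vartheta$. ∎

## Appendix C. Proofs for Section 4

### C.1. Proof of Theorem 4.3

(i) By the spectral theorem, every $W\in S^{r,r}$ equals $xx^*-yy^*$ for some $x,y$ with $x^*y=0$. Evaluating (4.1) at such pairs gives $a^{(N)}\le a_0$. The choice $a=\lambda=0$ gives $a^{(N)}\ge0$, so $a_0-a^{(N)}\le b_0$ always holds. It therefore suffices to prove $a^{(N)}\ge a_0-\varepsilon b_0$ when $0<\varepsilon\le1$ and
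$$N\ge C\varepsilon^{-2}\chi\, r^{3/2}\sqrt n\log n.$$

Set $p=2n$, $s=2r$, $J=\operatorname{diag}(I_r,-I_r)$ and $E=[I_n\,|\,iI_n]$. Write $z=[x\,|\,y]=Ev$ with $v\in\mathbb R^{p\times s}$. Define
$$\Phi:\mathbb R^{p\times p}\to\mathrm{Sym}(\mathbb C^n),\qquad \Phi X=\tfrac12E(X+X^T)E^* .$$
Then $\|\Phi\|\le2$, $\Phi(vJv^T)=W$ and $\operatorname{tr}(vJv^T)=\operatorname{tr}W$.

If $X=v_1v_2^T$ with $v_1,v_2\in\mathbb R^{p\times s}$, polarization shows that $\Phi X\in S^{2r,2r}$. Splitting its spectral decomposition gives orthogonal matrices $W_1,W_2\in S^{r,r}$ with
$$\Phi X=W_1+W_2,\qquad \|W_1\|_2+\|W_2\|_2\le2\sqrt2\,\|X\|_2. \tag{C.1}$$

Take $c$ as in Definition 4.2, and put $M'W=MW-c(\operatorname{tr}W)I-a_0W$. A unit vector $W\in S^{r,r}$ has $|\operatorname{tr}W|\le\sqrt r$. Hence, for unit vectors $W,W'\in S^{r,r}$,
$$|\langle W,M'W'\rangle|\le b_0+cr+a_0\le3b_0,\qquad \|M'W\|_2\le2\chi b_0 .$$
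By (C.1), the operator $K=\Phi^*M'\Phi/(24b_0)$ is $\chi$-admissible. Moreover
$$\langle vJv^T,K(vJv^T)\rangle+\frac c{24b_0}\big(\operatorname{tr}(vJv^T)\big)^2=\frac{\|\mathcal AW\|_2^2-a_0\|W\|_2^2}{24b_0}\ge0.$$
Theorem 3.4, with accuracy $\varepsilon/24$, shows that
$$\|z\|_2^{2N-4}\big(\|\mathcal AW\|_2^2-a_0\|W\|_2^2+\varepsilon b_0\|v^Tv\|_2^2\big)$$
is a sum of squares.

Since $v^Tv=\Re(z^*z)$, we have
$$\|v^Tv\|_2^2+\|\Im(z^*z)\|_2^2=\|z^*z\|_2^2=\|W\|_2^2+4\|x^*y\|_2^2.$$
Adding the sum of squares $\varepsilon b_0\|z\|_2^{2N-4}\|\Im(z^*z)\|_2^2$ therefore produces (4.1) with $a=a_0-\varepsilon b_0$ and $\lambda=4\varepsilon b_0$. This proves (i).

(ii) Take $c=0$ and a unit vector $W\in S^{r,r}$. We have $|\langle W',MW\rangle|\le b_0$ for every unit $W'\in S^{r,r}$. So the $r$ eigenvalues of $MW$ of largest modulus have Euclidean norm at most $b_0$. This gives $\|MW\|_2\le\sqrt{n/r}\,b_0$. Also $\|MW\|_2\le\|\mathcal A\|\sqrt{b_0}$, and $b_0\le\|\mathcal A\|^2$. These are the first two bounds on $\chi$.

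Next choose a unit vector $W_0\in S^{1,1}$ with trace $n^{-1/2}$, and let $W=UW_0U^*$ for a Haar unitary $U$. The scalar part of $W$ has squared norm $n^{-2}$. Its traceless part has squared norm $1-n^{-2}$. By irreducibility of the adjoint action, that part is centered and isotropic in a space of dimension $n^2-1$. Thus
$$b_0\ge\mathbb E\|\mathcal AW\|_2^2=n^{-2}\sum_j\|A_j\|_2^2, \tag{C.2}$$
which gives $\|\mathcal A\|/\sqrt{b_0}\le n/\sqrt{m_*}$.

For a balanced frame, let $\mathcal A^\circ$ be the measurement operator of the traceless parts. The cross terms between scalar and traceless parts vanish, so
$$MW=(\mathcal A^\circ)^*\mathcal A^\circ W+c(\operatorname{tr}W)I,\qquad c=n^{-2}\sum_j(\operatorname{tr}A_j)^2.$$
Testing on a normalized projection of rank $r$ shows that $c\le b_0/r$. For unit $W\in S^{r,r}$ we have $\|\mathcal A^\circ W\|_2^2\le b_0$, and hence
$$\|MW-c(\operatorname{tr}W)I\|_2\le\|\mathcal A^\circ\|\sqrt{b_0}.$$
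By (C.2), $b_0\ge m_*^\circ\|\mathcal A^\circ\|^2/n^2$. Since $m_*^\circ\le n^2$, we get $\chi\le n/\sqrt{m_*^\circ}$.

(iii) and (iv) These follow by inserting (ii) into (i). For (iii), note that
$$b_0\sqrt\chi\le b_0^{3/4}\|\mathcal A\|^{1/2}\le\|\mathcal A\|^2.$$

(v) The map $\beta$ is injective exactly when $\ker\mathcal A\cap S^{r,r}=\{0\}$. Since $S^{r,r}$ is a closed cone, this is equivalent to $a_0>0$. Both claims now follow from (i). ∎

### C.2. Proof of Proposition 4.5

Use blocks relative to $\operatorname{Ran}(z)\oplus\operatorname{Ran}(z)^\perp$. Near $zz^*$ the block $X_{11}$ is positive definite, so we may define
$$\Theta(X)=\begin{pmatrix}X_{11}&X_{12}\\X_{21}&X_{22}-X_{21}X_{11}^{-1}X_{12}\end{pmatrix}.$$
This smooth map fixes $zz^*$, and its derivative there is the identity. It is therefore a local diffeomorphism, and
$$\Theta(X)-\Theta(Y)=X-Y+o(\|X-Y\|_2)\qquad\text{as }X,Y\to zz^*.$$
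By the Schur complement criterion, $\Theta$ locally carries $S^{r,0}$ onto $zz^*+\mathcal C$, where
$$\mathcal C=\{W:\Pi_zW\Pi_z\in S^{r-k,0}\}.$$
The limiting secant directions for $a_1(z)$ are thus exactly the unit vectors of the closed cone $\mathcal C$. This proves (i).

For $a_2(z)$, the limiting directions are the unit vectors of the closed cone
$$\mathcal C-\mathcal C=\{W:\Pi_zW\Pi_z\in S^{r-k,r-k}\}.$$
For a Hermitian form with $n_+$ positive and $n_-$ negative eigenvalues, the least codimension of a subspace on which it vanishes is $\max(n_+,n_-)$. Apply this on $\operatorname{Ran}(z)^\perp$. It follows that $W\in\mathcal C-\mathcal C$ exactly when $\Pi_{z'}W\Pi_{z'}=0$ for some $z'$ of rank $r$ whose range contains $\operatorname{Ran}(z)$. This proves (ii). ∎
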